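Claude

*Autonomous unpublished manuscript*

UDC 519.85

MATHEMATICS

# ON THE NUMBER OF FUNCTION VALUES NEEDED TO CERTIFY THAT A GIVEN SEQUENCE IS MINIMIZING

**Abstract.** For any finite convex function on $\mathbb R^d$, the minimum over a given compact convex set can be certified to any accuracy by $d(\lceil\log_2 d\rceil+8)$ suitably placed values of the function. This gives a necessary and sufficient condition for a sequence to be minimizing that uses no derivatives. The logarithm cannot be removed. For 1-Lipschitz convex functions and the Euclidean unit ball, the worst-case size of a certificate of accuracy $\varepsilon\le 1/2$ has exact order $d\log\min\{d,1/\varepsilon\}$ for $d\ge2$. For unconstrained problems with a nonempty bounded set of minimizers, the worst-case size has exact order $d^2$.

Consider a finite convex function $f$ on $\mathbb R^d$ and a nonempty closed convex set $S$ with $\mu=\inf_S f>-\infty$. A sequence $v^n\in S$ is minimizing if $f(v^n)\to\mu$. Since $\mu$ is unknown, one wants to recognize such sequences from a limited amount of information about $f$. Levitin $(^1)$ gave a criterion for nonsmooth functionals that are explicitly presented as maxima of smooth ones. It uses the derivatives of all nearly active pieces.

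Here $S$ is known, but the only evidence admitted about $f$ is its convexity and a finite table of its values. We determine, up to absolute constants, how long this table has to be. The points of the table may depend on $f$, as the multipliers in an optimality condition do. The results therefore concern the size of a certificate, and not the cost of finding one.

We write $|\cdot|$ for the Euclidean norm.

**1°.** Let $X=\{x_1,\dots,x_m\}\subset\mathbb R^d$. Call a finite convex function $\varphi$ on $\mathbb R^d$ *compatible* if $\varphi=f$ on $X$. Put

$$\mu(X)=\inf\{\varphi(u):\ u\in S,\ \varphi\text{ compatible}\},\qquad \gamma(v,X)=\mu(X)-f(v).$$

Thus $\mu(X)$ is the best lower bound for $\mu$ that follows from the table, and

$$0\le f(v)-\mu\le-\gamma(v,X),\qquad v\in S. \tag{1}$$

**Theorem 1.** *Let $S$ be compact. For every $\varepsilon>0$ there is a set $X$ of at most $d(\lceil\log_2d\rceil+8)$ points with $\mu(X)\ge\mu-\varepsilon$. Consequently, a sequence $v^n\in S$ is minimizing if and only if there are sets $X_n$ of at most this size such that*

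$$\lim_{n\to\infty}\gamma(v^n,X_n)=0.$$

**Remark 1.** The same number of points suffices for a feasible problem with finitely many further constraints $f_i\le0$, where the $f_i$ are finite convex functions also tabulated on $X$. Indeed, $S$ is compact, so the minimax theorem gives $\lambda_i\ge0$ for which $\min_S(f+\sum\lambda_if_i)$ is within $\varepsilon/2$ of the constrained minimum. Apply Theorem 1 to this sum with accuracy $\varepsilon/2$. For compatible $\varphi,\varphi_i$ we have $\varphi\ge\varphi+\sum\lambda_i\varphi_i$ wherever all $\varphi_i\le0$, which gives the claim. No Slater condition is needed.

**Remark 2.** If $f$ is differentiable at a minimizer, the proof below needs only $d+2$ values. For nonsmooth $f$, the usual certificates combine up to $d+1$ subgradients; see $(^{2,3})$. Replacing each by finite differences takes order $d^2$ values. Lower bounds built from values alone are used in $(^{4,5})$. I know of no published bound below order $d^2$ that holds for all convex $f$ and all accuracies.

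Define the *cell* of $x_j$ to be the polyhedron

$$G_j=\{g:\ \langle g,x_l-x_j\rangle\le f(x_l)-f(x_j)\ \text{ for all }l\}.$$

It contains $\partial\varphi(x_j)$ for every compatible $\varphi$. Conversely, any choice of $g_j\in G_j$ gives the compatible function

$$\varphi(u)=\max_j\{f(x_j)+\langle g_j,u-x_j\rangle\}. \tag{2}$$

Let $C_m(f)$ be the set of vectors $q$ with the following property. For every $\delta>0$ there are a set $X$ of at most $m$ points and weights $\alpha_j\ge0$ with sum 1 such that $\sum_{\alpha_j>0}\alpha_jG_j$ lies within distance $\delta$ of $q$. The cells of positive weight are then bounded. The set $C_m(f)$ is closed. Since cells shrink when points are added,

$$tC_m(f)+(1-t)C_{m'}(f)\subset C_{m+m'}(f),\qquad 0\le t\le1. \tag{3}$$

The first lemma shows that subgradients at one point can share the cost of their common component.

**Lemma 1.** *Let $f$ be a finite convex function on an $n$-dimensional Euclidean space. Suppose that $\partial f(x)=g_0+K$, where $K$ lies in a $k$-dimensional subspace $W$ and $g_0\perp W$. Let $h$ be the support function of $K$, regarded as a function on $W$. Then*

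$$g_0+C_m(h)\subset C_{m+n-k+1}(f).$$

*For fixed $\delta$, the sets $X$ can be taken arbitrarily close to $x$, while the cells of positive weight stay in a fixed bounded set.*

**Proof.** Let $q\in C_m(h)$, and take $Y\subset W$ and weights as in the definition. The directional derivative $H=f'(x;\cdot)$ equals $h$ on $W$ and $\langle g_0,\cdot\rangle$ on $W^\perp$. Let $z_0,\dots,z_{n-k}$ be the vertices of a simplex in $W^\perp$ with $0$ in its relative interior. Put $Y'=Y\cup\{Rz_0,\dots,Rz_{n-k}\}$.

Let $y\in Y$ have positive weight, and let $g$ belong to its cell for $(H,Y')$. The projection of $g$ onto $W$ belongs to the bounded cell of $y$ for $(h,Y)$. Hence

$$\langle g-g_0,z_i\rangle\le\frac{\langle g,y\rangle-h(y)}R=O(1/R),$$

and the projection of $g$ onto $W^\perp$ is $g_0+O(1/R)$. Fix $R$ so large that the weighted sum of the cells lies within $2\delta$ of $g_0+q$.

The cells for $(f,x+tY')$ are the cells for $(H_t,Y')$, where $H_t(y)=(f(x+ty)-f(x))/t$. As $t\downarrow0$, the left sides of their defining inequalities are fixed, and the right sides converge to those for $H$. The limiting cells of positive weight are nonempty and bounded. So for small $t$ the perturbed cells lie in their $\delta$-neighborhoods. ∎

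The case $k=0$ gives $\nabla f(x)\in C_{n+2}(f)$ whenever the gradient exists.

Now let $K$ be a compact convex set with support function $h$. Its exposed faces are the sets $\partial h(x)$, including $K=\partial h(0)$. Let $E_r$ be the closure of the union of the exposed faces of dimension at most $r$. We use two known facts.

* Every point in a face of $K$ of dimension at most $r$ belongs to $E_r$ (Asplund $(^6)$).
* Any two exposed points of a finite-dimensional compact convex set are joined by a path in the union of its faces of dimension at most one (Larman and Rogers $(^7)$).

For polytopes, the next lemma and the idea of iterating it appear in $(^8)$; see also $(^9)$.

**Lemma 2.** *Let $K\subset\mathbb R^k$, $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor$. Every $p\in K$ equals $(p_1+p_2)/2$ for some $p_1\in E_{k_1}$, $p_2\in E_{k_2}$.*

**Proof.** Assume $p=0$ and put $Z=K\cap(-K)$. For $z\in K$, let $V(z)$ be the space of vectors $w$ such that $z\pm tw\in K$ for some $t>0$. Its dimension $a(z)$ is that of the smallest face containing $z$. The corresponding space for $Z$ is $V(z)\cap V(-z)$. Therefore $a(z)+a(-z)\le k+r$ on every $r$-dimensional face of $Z$.

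Take an exposed point $z_0$ of $Z$. Changing its sign if necessary, we have $a(z_0)\le k_2$. Join $z_0$ to $-z_0$ by a path $\Gamma$ in the faces of $Z$ of dimension at most one. At each $z\in\Gamma$, either $a(z)\le k_1$ or $a(-z)\le k_2$.

Thus the closed sets $E_{k_1}$ and $-E_{k_2}$ cover $\Gamma$. The first contains $z_0$ and the second contains $-z_0$. By connectedness they have a common point $z$. Take $p_1=z$ and $p_2=-z$. ∎

**Lemma 3.** *Let $K\subset\mathbb R^k$, $k\ge1$, have diameter at most $D$, and let $s\ge0$ be an integer. Put $\Delta=0$ if $k\le2^s$, and $\Delta=2^{-s}D^2$ otherwise. For every $p\in K$ and $a\in\mathbb R^k$ there is $q\in C_{k(s+8)-2}(h)$ with*

$$|q-a|^2\le|p-a|^2+\Delta.$$

**Proof.** By Lemma 1, $E_0\subset C_{k+2}(h)$. If $k=1$, then (3) gives $K\subset C_6(h)$, and we take $q=p$. If $k\ge2$ and $s=0$, take an extreme point $q$ of $K$ with $\langle q-p,p-a\rangle\le0$.

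Let $k\ge2$ and $s\ge1$, and use induction on $s$. Take $p_1,p_2$ from Lemma 2, and put

$$m_i=k_i(s+7)-2+(k-k_i+1).$$

For every vector $a_i$ there is $q_i\in C_{m_i}(h)$ with

$$|q_i-a_i|^2\le|p_i-a_i|^2+2\Delta.$$

To see this, suppose first that $p_i$ lies in an exposed face of dimension at most $k_i$. Project $a_i$ onto a $k_i$-dimensional affine space containing that face, and apply the induction hypothesis and Lemma 1. The general case follows by a limit, since $C_{m_i}(h)$ is closed.

Take first $a_1=2a-p_2$, and then $a_2=2a-q_1$. We obtain

$$|q_1+q_2-2a|^2\le|2p-2a|^2+4\Delta.$$

Since $m_1+m_2=k(s+8)-2$, the vector $q=(q_1+q_2)/2$ is as required by (3). ∎

The treatment of the error here is the greedy form of Maurey's argument $(^{10})$.

**Proof of Theorem 1.** Let $x^*$ minimize $f$ on $S$. Choose $p\in K=\partial f(x^*)$ with $\langle p,u-x^*\rangle\ge0$ on $S$. Apply Lemma 3 with $a=p$, and then Lemma 1 with $k=n=d$. This gives a set $X$ of at most $d(s+8)$ points, together with weights $\alpha_j$.

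Let $\varphi$ be compatible and $g_j\in\partial\varphi(x_j)$. Then

$$\varphi(u)\ge\sum_j\alpha_j\big[f(x_j)+\langle g_j,x^*-x_j\rangle\big]+\Big\langle\sum_j\alpha_jg_j,\ u-x^*\Big\rangle .$$

If $X$ is close enough to $x^*$, the first sum is at least $\mu-\delta$, uniformly in $\varphi$. The vector $\sum\alpha_jg_j$ is within $\sqrt\Delta+\delta$ of $p$. Hence

$$\mu(X)\ge\mu-\delta-(\sqrt\Delta+\delta)\operatorname{diam}S. \tag{4}$$

For $s=\lceil\log_2d\rceil$ we have $\Delta=0$, and the first assertion follows. Taking $\varepsilon=1/n$ gives the necessity of the criterion, and (1) gives its sufficiency. ∎

Given the points and weights, such a certificate can be checked by linear programming, since it is enough to bound each coordinate on the cells of positive weight.

**2°.** We next show that the logarithm belongs to the problem, and find the dependence on the accuracy. Let $S$ be the Euclidean unit ball. Let $N(d,\varepsilon)$ be the least $m$ such that every convex 1-Lipschitz function on $\mathbb R^d$ admits a set $X\subset\mathbb R^d$ of at most $m$ points with $\mu(X)\ge\mu-\varepsilon$.

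**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $0<\varepsilon\le1/2$,*

$$c\,d\log\min\{d,1/\varepsilon\}\le N(d,\varepsilon)\le C\,d\log\min\{d,1/\varepsilon\}.$$

*The lower bound persists if only 1-Lipschitz functions $\varphi$ are admitted in the definition of $\mu(X)$.*

**Remark 3.** Take $\varepsilon=1/d$. Then there is a convex $f$ for which $\gamma(v,X)<-1/d$ for every $v\in S$ and every $X$ with fewer than $c\,d\log d$ points. With tables of this size, the criterion of Theorem 1 rejects every minimizing sequence of that function.

**Proof of Theorem 2.** The upper bound follows from (4) with $D=2$ and

$$s=\min\{\lceil\log_2d\rceil,\ \lceil2\log_2(8/\varepsilon)\rceil\}.$$

We also have $N(d,\varepsilon)>d$. Indeed, any $d$ points lie in a hyperplane $\langle e,x\rangle=t$ with $|e|=1$ and $t\ge0$. The function $\langle e,x\rangle-t$ is then compatible with $f=0$, and its minimum on $S$ is at most $-1$.

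We may therefore assume that

$$L=\left\lfloor\tfrac1{72}\log_2\min\{d,1/\varepsilon\}\right\rfloor$$

exceeds a sufficiently large absolute constant. Put

$$b=2^L,\qquad\lambda=b^{-8},\qquad k_s=2^{-s}d\quad(0\le s\le L).$$

Then $d\ge b^{72}=\lambda^{-9}$ and $\varepsilon\le\lambda^4$. For $1\le s\le L$, let $h_s$ be the support function of

$$K_s=\{g\in[-1,1]^d:\ |g|^2\le d-k_s\}.$$

Our function is

$$f(x)=\|x\|_1+b^{-2}\sum_{s=1}^Lh_s(x)-\langle p,x\rangle,\qquad p=\Big(\frac1d,\frac2d,\dots,1\Big).$$

It is convex and $3\sqrt d$-Lipschitz, and its minimum is $f(0)=0$. Fix any $X=\{x_1,\dots,x_m\}$ with $m\le dL/32$. We shall construct a compatible $4\sqrt d$-Lipschitz function $\varphi$ with

$$\min_S\varphi<-4\sqrt d\,\lambda^4. \tag{5}$$

Dividing $f$ and $\varphi$ by $4\sqrt d$ then proves the theorem.

The plan is as follows. At some points of $X$ the table leaves the subgradient enough freedom to make those points useless. A rank inequality shows that the sign vectors of the other points carry only $O(1+m/d)$ bits per coordinate. This is too little for their convex hull to come close to $p$.

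*a) Subgradients and slacks.* For each $l$, choose $\sigma_l\in\{-1,1\}^d$ with $\sigma_{l,i}x_{l,i}=|x_{l,i}|$. For each $s\ge1$ we write

$$x_l=\theta_l^sg_l^s+\nu_l^s,\qquad g_l^s\in[-1,1]^d,\qquad|g_l^s|^2=d-k_s,$$

in the following way.

* If $x_l$ has fewer than $k_s$ zero coordinates, let $g_l^s$ be the projection of $x_l/\theta_l^s$ onto the cube, with $\theta_l^s>0$ chosen to give the required norm.
* Otherwise put $\theta_l^s=0$. Let $g_l^s$ equal $\sigma_l$ on the support of $x_l$ and $t\sigma_l$ off it, with $t\in[0,1]$ chosen to give the required norm.

In both cases $\sigma_{l,i}g^s_{l,i}\ge0$. Wherever $\nu^s_{l,i}\ne0$, we have $g^s_{l,i}=\sigma_{l,i}=\operatorname{sign}\nu^s_{l,i}$. It follows that $\langle g_l^s,x_l\rangle=h_s(x_l)$. Moreover, $\theta_l^1\ge\dots\ge\theta_l^L$. Put

$$q_l=\sigma_l+b^{-2}\sum_sg_l^s-p,\qquad D_{lj}=f(x_l)-\langle q_j,x_l\rangle=\langle q_l-q_j,x_l\rangle .$$

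Then $\|q_l\|_\infty\le3$, $D_{lj}\ge0$ and $D_{jj}=0$. Also put

$$\omega^s_{j,i}=1-(g^s_{j,i})^2,\qquad\rho_s(l,j)=\max_{1\le t\le s}|g_l^t-g_j^t|.$$

Thus $\sum_i\omega^s_{j,i}=k_s$, and $\rho_s$ is a pseudometric that increases with $s$. We have

$$b^2D_{lj}\ge\langle g_l^s-g_j^s,x_l\rangle=\tfrac12\theta_l^s|g_l^s-g_j^s|^2+\sum_i|\nu^s_{l,i}|\,(1-\sigma_{l,i}g^s_{j,i}).$$

Using the monotonicity of $\theta_l^s$ and the inequality $1-|t|\ge(1-t^2)/2$ for $|t|\le1$, we obtain

$$\theta_l^s\rho_s(l,j)^2\le2b^2D_{lj},\qquad\sum_i\omega^s_{j,i}|\nu^s_{l,i}|\le2b^2D_{lj}. \tag{6}$$

*b) Rigid and loose points.* For each $j$ there are a symmetric matrix $0\preceq T_j\preceq I$ and vectors $a_{lj}$ such that

$$I-T_j=\sum_lx_la_{lj}^{\top},\qquad D_{lj}|a_{lj}|\le\lambda,\qquad\lambda|T_jx_l|\le D_{lj}. \tag{7}$$

To construct them, let $\Pi$ be the orthogonal projector onto $\{x_l:D_{lj}=0\}^\perp$. For $D_{lj}>0$ put $u_l=\lambda\Pi x_l/D_{lj}$, and let

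$$M=I+\sum_{D_{lj}>0}u_lu_l^\top,\qquad T_j=M^{-1}\Pi,\qquad a_{lj}=\lambda^2D_{lj}^{-2}T_jx_l .$$

The matrices $M$ and $\Pi$ commute, and $|M^{-1}u_l|^2\le\langle M^{-1}u_l,u_l\rangle\le1$. This gives both inequalities in (7). Furthermore,

$$\Pi-T_j=(M-I)T_j=\sum_{D_{lj}>0}\Pi x_la_{lj}^\top .$$

So the range of $I-T_j-\sum_{D_{lj}>0}x_la_{lj}^\top$ is contained in the span of the $x_l$ with $D_{lj}=0$. For those $l$, (7) places no bound on $a_{lj}$, and we choose them to complete the identity.

Call $j$ *rigid* if $\operatorname{tr}T_j\le\lambda d$, and *loose* otherwise.

*c) A rank inequality.* Let $J$ be any set of $n\le b^2$ rigid indices, and put $r=d^{1/4}$. For $1\le s\le L$, join $j,j'\in J$ when $\rho_s(j,j')\le2r$. The connected components are the *clusters of level $s$*. The only cluster of level $0$ is $J$.

The clusters form a rooted tree, in which equal sets at different levels count as different nodes. Write $s(C)$ for the level of $C$ and $C^+$ for its parent. For $s(C)<L$, let $e(C)$ be the number of children of $C$. A cluster of level $s\ge1$ has $\rho_s$-diameter at most $2rn$. We claim that

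$$\sum_{s(C)<L}(e(C)-1)\,k_{s(C)+1}\le m+d. \tag{8}$$

Let $j(C)=\min C$. Call a nonroot cluster *new* if $j(C)\ne j(C^+)$. There are fewer than $n$ new clusters, and the left side of (8) equals $\sum_{C\text{ new}}k_{s(C)}$. For new $C$ and $C'$,

$$\mathbf 1[j(C')\in C]-\mathbf 1[j(C'^+)\in C]=\mathbf 1[C=C']. \tag{9}$$

Indeed, if $s(C)<s(C')$, then $C'^+$ is contained in $C$ or disjoint from it. If $s(C)\ge s(C')$, use the fact that a new cluster cannot contain the least element of any cluster of smaller level.

For a new cluster $C$ of level $s$, let $\Omega_C$ be the diagonal matrix with entries $\min_{j\in C}\omega^s_{j,i}$. For $j,j'\in C$ we have $\|\omega_j^s-\omega_{j'}^s\|_1\le2\sqrt d\cdot2rn$. Hence

$$0\preceq\Omega_C\preceq I,\qquad\operatorname{tr}\Omega_C\ge k_s-4n^2d^{3/4}. \tag{10}$$

Let $B_C$ be the set of all $l\le m$ within $\rho_s$-distance $r$ of $C$. Let $Y_C$ be the $d\times m$ matrix whose $l$-th column is $\theta_l^s\Omega_Cg_l^s$ for $l\in B_C$, and zero otherwise. Let $A_j$ be the $m\times d$ matrix with rows $a_{lj}^\top$. With $\|\cdot\|_*$ denoting the nuclear norm, we show that

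$$\big\|Y_CA_j-\mathbf 1[j\in C]\,\Omega_C\big\|_*\le5\lambda b^3d,\qquad j\in J. \tag{11}$$

If $\rho_s(l,j)>r$, then (6), (7) and $|g_l^s|\le r^2$ give

$$\theta_l^s\,|g_l^s|\,|a_{lj}|\le2\lambda b^2. \tag{12}$$

For $j\notin C$, this applies to every $l\in B_C$, and (11) follows since $m\le bd$. For $j\in C$, (7) gives

$$\Omega_C-Y_CA_j=\Omega_CT_j+\sum_l\Omega_C\nu_l^sa_{lj}^\top+\sum_{l\notin B_C}\theta_l^s\Omega_Cg_l^sa_{lj}^\top .$$

The first term has nuclear norm at most $\lambda d$, because $j$ is rigid. Each term of the first sum has norm at most $2\lambda b^2$ by (6) and (7). Each term of the second sum has the same bound by (12). This proves (11).

Now form two block matrices, indexed by the new clusters:

$$F=\Big(Y_C\,\big(A_{j(C')}-A_{j(C'^+)}\big)\Big)_{C,C'},\qquad\Omega=\bigoplus_C\Omega_C .$$

The matrix $F$ factors through $\mathbb R^m$, so its rank is at most $m$. By (9) and (11),

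$$\|F-\Omega\|_*\le10n^2\lambda b^3d\le10d/b.$$

If $P$ is the orthogonal projector onto the range of $F$, then

$$\operatorname{tr}\Omega=\operatorname{tr}(P\Omega)+\operatorname{tr}\big((I-P)(\Omega-F)\big)\le m+10d/b .$$

Together with (10) and $10d/b+4b^6d^{3/4}\le d$, this proves (8).

We also need to bound the set $U_C$ of coordinates $i$ for which $\sigma_{j,i}$ is not constant over $j\in C$. Let $C$ have level $s\ge1$, and fix $j_0\in C$. For $i\in U_C$, some $j\in C$ has the sign opposite to that of $j_0$. For this $j$ we have $|g^s_{j_0,i}|\le|g^s_{j_0,i}-g^s_{j,i}|$. Therefore

$$\#U_C=\sum_{i\in U_C}\big(\omega^s_{j_0,i}+(g^s_{j_0,i})^2\big)\le k_s+n(2rn)^2\le2k_s . \tag{13}$$

The bound $\#U_C\le2k_s$ is trivial at level $0$.

*d) Separating the rigid points.* We claim that there is $y_0\in[-1,1]^d$ with

$$\langle q_j,y_0\rangle\le-2d/b\quad\text{for all rigid }j. \tag{14}$$

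If there are no rigid indices, take $y_0=0$. Otherwise choose a maximal set $J$ of rigid indices whose sign vectors pairwise differ in more than $2k_L=2d/b$ coordinates.

For any subset of $J$ of size $n\le b^2$, (13) shows that all clusters of level $L$ are singletons. Then (8) gives $(n-1)d/b\le m+d$, which excludes $n=b^2$. So $\#J<b^2$, and step c) applies to $J$ itself.

Encode the *pattern* $(\sigma_{j,i})_{j\in J}$ of a coordinate $i$ by a word in three letters. The state of a cluster $C$ is $*$ if $i\in U_C$, and is the common sign otherwise. Write down the state of the root. Then, level by level, for each cluster in state $*$ with at least two children, write down the states of its children. An only child inherits the state of its parent, and singletons never have state $*$. So the word determines the pattern.

By (13) and (8), the total length of the $d$ words is at most

$$d+\sum_{s(C)<L}2(e(C)-1)\,\#U_C\le d+8(m+d)\le d\,(L/4+9).$$

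Hence at least $d/2$ coordinates have words of length at most $L/2+18$. These coordinates have at most $R=3^{L/2+19}$ distinct patterns. Since $\sqrt3<2$ and $L$ is large, $R\le b/448$.

Every $z\in\operatorname{conv}\{\sigma_j:j\in J\}$ takes at most $R$ values on these coordinates. At most $R\,(d/(8R)+1)\le d/4$ of the numbers $p_i=i/d$ lie within $1/(16R)$ of those values. Consequently,

$$\|z-p\|_1\ge\frac d4\cdot\frac1{16R}\ge\frac{7d}b .$$

By the maximality of $J$, for each rigid $j$ the vector $q_j+p$ is within $\ell_1$-distance $4d/b+Ld/b^2\le5d/b$ of some $\sigma_{j'}$ with $j'\in J$. Thus the convex hull of the rigid $q_j$ has $\ell_1$-distance at least $2d/b$ from the origin. The separation theorem gives (14).

*e) Moving the loose subgradients.* We use two standard facts about a standard Gaussian vector $\xi\in\mathbb R^d$.

* The probability of an intersection of origin-symmetric slabs is at least the product of their probabilities (Šidák $(^{11})$).
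* A 1-Lipschitz function of $\xi$ deviates from its mean by $t$ or more, in either given direction, with probability at most $e^{-t^2/2}$. Its variance is at most 1.

The use of a nearest point below follows Rothvoss $(^{12})$. Let

$$Z_j=\{z:\ |\langle T_jz,x_l\rangle|\le\lambda^{-2}D_{lj}\ \text{ for all }l\}.$$

By (7), each of these slabs has half-width at least $1/\lambda$, and so has probability at least $e^{-\lambda^5}$. Thus $\mathbb P(\xi\in Z_j)\ge e^{-\lambda^4d}$. The lower-tail bound then gives $\mathbb E\operatorname{dist}(\xi,Z_j)\le\lambda^2\sqrt{2d}$.

Consider the conditions

$$|\xi|\le2\sqrt d,\qquad\operatorname{dist}(\xi,Z_j)\le3\lambda^2\sqrt d,\qquad|\langle q_j,\xi\rangle|\le\lambda^4d\quad\text{for all }j,$$

$$\langle T_j\xi,\xi\rangle\ge\lambda d/2\quad\text{for all loose }j.$$

For the last one, note that $|T_j^{1/2}\xi|$ is 1-Lipschitz and has second moment greater than $\lambda d$. By concentration, each condition fails with probability at most $2e^{-c'\lambda^8d}\le2e^{-c'd^{1/9}}$, with an absolute constant $c'>0$. There are at most $4d^2$ conditions, so we can fix $\xi$ satisfying all of them.

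For rigid $j$ put $w_j=0$. For loose $j$ put $w_j=-\lambda^2T_jz_j$, where $z_j$ is the point of $Z_j$ nearest to $\xi$. In both cases

$$|\langle w_j,x_l\rangle|\le D_{lj}\quad\text{for all }l,\qquad|w_j|\le\sqrt d .$$

Since $D_{jj}=0$, the function

$$\varphi(x)=\max_j\langle q_j+w_j,x\rangle$$

is compatible. It is also $4\sqrt d$-Lipschitz. For loose $j$,

$$\langle w_j,\xi\rangle\le-\lambda^2\big(\lambda d/2-6\lambda^2d\big)\le-\lambda^3d/3 .$$

Take $y=y_0+15\lambda^{-3}\xi$. By (14) and the estimates above,

$$\langle q_j+w_j,y\rangle\le\begin{cases}-2d/b+15\lambda d,&\text{if }j\text{ is rigid},\\ 3d+d+15\lambda d-5d,&\text{if }j\text{ is loose}.\end{cases}$$

Thus $\varphi(y)\le-d/b$, while $|y|\le31\lambda^{-3}\sqrt d$. By homogeneity,

$$\varphi(y/|y|)\le-\frac{\lambda^3\sqrt d}{31b}<-4\sqrt d\,\lambda^4 .$$

This is (5). ∎

**3°.** On an unbounded set, a small error in a subgradient is no longer harmless. The required length of the table then changes its order, even for a quadratic function.

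**Theorem 3.** *Let $S=\mathbb R^d$.*

*a) If the set of minimizers of $f$ is nonempty and bounded, both assertions of Theorem 1 hold with the number of points increased by $2d(d+2)$.*

*b) If $d$ is sufficiently large and $f(x)=|x|^2/2$, then $\mu(X)=-\infty$ for every set $X$ of at most $d^2/10$ points.*

**Proof.** a) The origin is interior to the convex hull of the gradients of $f$, taken at its points of differentiability. Otherwise there is $y\ne0$ with $\langle g,y\rangle\le0$ for all gradients $g$, and hence for all subgradients. Then $f$ is nonincreasing in the direction $y$, and the set of minimizers is unbounded.

By Steinitz's theorem, some set of at most $2d$ of these gradients has a convex hull containing a ball of radius $2\kappa>0$ about the origin. Each of them belongs to $C_{d+2}(f)$. Use this with $\delta=\kappa$, and let $X_0$ be the union of the resulting sets. There is a constant $A$ such that every $\varphi$ compatible on $X_0$ satisfies

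$$\varphi(u)\ge\kappa|u|-A.$$

Choose a closed ball outside which the right side exceeds $\mu$. It remains to adjoin to $X_0$ the set given by Theorem 1 for this ball.

b) Put $k=\lfloor d/3\rfloor$. Adding points if necessary, assume $m>k$. Let $r_j$ be the distance from $x_j$ to its $k$-th nearest neighbor in $X$.

Go through the closed balls with centers $x_j$ and radii $r_j$ in order of increasing radius, and retain each ball that is disjoint from those already retained. Every retained ball contains more than $d/3$ points of $X$, so at most $3d/10$ balls are retained. Every $x_j$ is within $2r_j$ of a retained center.

Let $V$ be the orthogonal complement of the span of the retained centers. Let $P_j$ project onto the subspace of $V$ orthogonal to all $x_l-x_j$ with $|x_l-x_j|<r_j$. Its rank is at least $d-3d/10-d/3\ge d/3$.

Put $t=d^{1/4}$, and let $y$ be a standard Gaussian vector in $V$. For large $d$, a union bound shows that with positive probability, for all $j$ and $l$,

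$$|P_jy|^2\ge d/4,\qquad|\langle x_j,y\rangle|\le2tr_j,\qquad|\langle P_jy,x_l-x_j\rangle|\le t|x_l-x_j|.$$

Fix such a $y$, and put $w_j=-r_jP_jy/(2t)$. Then

$$\langle w_j,x_l-x_j\rangle\le|x_l-x_j|^2/2$$

for every $l$. Indeed, the left side vanishes if $|x_l-x_j|<r_j$, and is at most $r_j|x_l-x_j|/2$ otherwise. For our $f$, these inequalities say exactly that $g_j=x_j+w_j\in G_j$. Finally,

$$\langle g_j,y\rangle\le r_j\Big(2t-\frac d{8t}\Big)<0\quad\text{for all }j .$$

The compatible function (2) therefore tends to $-\infty$ along the ray in the direction $y$. ∎

We close with a comparison between certifying a minimum and finding it. Protasov $(^{13})$ showed that $d^2$ values suffice, up to logarithmic factors, to minimize a convex function. For 1-Lipschitz functions on the ball and accuracy of order $d^{-1/2}$, Kerger $(^{14})$ proved that deterministic methods need $\Omega(d^2/\log d)$ values. At that accuracy, Theorem 2 shows that certifying the answer takes $\Theta(d\log d)$ values, which is smaller by a factor of nearly $d$.

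## CITED LITERATURE

[1] E. S. Levitin, On necessary and sufficient conditions under which a given sequence is minimizing, *Dokl. Akad. Nauk SSSR* (1968).

[2] A. Nemirovski, S. Onn, U. G. Rothblum, *Math. Oper. Res.*, **35** (2010).

[3] A. Basu, M. Conforti, G. Cornuéjols, R. Weismantel, S. Weltge, Optimality certificates for convex minimization and Helly numbers, arXiv:1610.08648 (2016).

[4] J. Larson, S. Leyffer, P. Palkar, S. M. Wild, *J. Global Optim.*, **80** (2021).

[5] Y. Song, H. Cao, C. Mehta, K. A. Khan, *Comput. Chem. Eng.*, **153** (2021).

[6] E. Asplund, A $k$-extreme point is the limit of $k$-exposed points, *Israel J. Math.*, **1** (1963).

[7] D. G. Larman, C. A. Rogers, Paths in the one-skeleton of a convex body, *Mathematika*, **17** (1970).

[8] L. Barba et al., Weight balancing on boundaries and skeletons, *Proc. 30th Symposium on Computational Geometry* (2014).

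[9] M. G. Dobbins, *Invent. Math.*, **199** (2015).

[10] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'analyse fonctionnelle* (1980–1981).

[11] Z. Šidák, *J. Amer. Statist. Assoc.*, **62** (1967).

[12] T. Rothvoss, Constructive discrepancy minimization for convex sets, *SIAM J. Comput.*, **46** (2017).

[13] V. Yu. Protasov, *Math. Notes*, **59** (1996).

[14] P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, preprint (2026).
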